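# Sharp Bounds on Error Exponents Without Channel Symmetry: Fixed Gap to Capacity, and Fixed Cutoff Rate for Alphabet Size at Least 32

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known sharp bounds between Gallager's functions of two distinct orders assume a uniform input. This study treats arbitrary discrete memoryless channels with at most $n$ inputs or at most $n$ outputs, with the input distribution optimized separately for each order.

For $n\ge32$, we determine the largest Rényi capacity of every order in $(1/2,1]$ at every fixed cutoff rate. It is attained by an explicit errors-and-erasures channel. In particular, the supremum of the ratio of capacity to cutoff rate is $n\ln(n-1)/(n-2)$. The same assertion is false for $n=3$, where an asymmetric channel exceeds this ratio. The sizes $4\le n\le31$ remain open.

For every $n\ge2$, we also determine the worst-case reliability function at a fixed gap below capacity, for gaps up to a threshold that is at least $\ln n-1-o(1)$, and the worst-case strong converse exponent at every gap above capacity.

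## I. Introduction

Let $\Delta_n$ be the set of $n$-dimensional probability vectors. The Rényi entropy and Arimoto's conditional Rényi entropy [1] of order $\alpha>0$ are

$$H_\alpha(\boldsymbol p)=\frac{\alpha}{1-\alpha}\ln\|\boldsymbol p\|_\alpha,\qquad H_\alpha(X\mid Y)=\frac{\alpha}{1-\alpha}\ln\mathbb E\,\|P_{X|Y}(\cdot\mid Y)\|_\alpha .$$

Throughout, expressions at order $1$, or at $\rho=0$ below, are understood as limits. The Rényi capacity of a discrete memoryless channel (DMC) $W:\mathcal X\to\mathcal Y$ is

$$C_\alpha(W)=\max_{P_X}\{H_\alpha(X)-H_\alpha(X\mid Y)\}.$$

The capacity is $C=C_1$, and the cutoff rate is $R_0=C_{1/2}$. Gallager's function [2] is

$$E_0(\rho,Q,W)=-\ln\sum_y\Big(\sum_xQ(x)W(y\mid x)^{1/(1+\rho)}\Big)^{1+\rho},\qquad\rho>-1 .$$

For $\alpha=1/(1+\rho)$, the substitution $Q\propto P_X^\alpha$ gives $C_\alpha(W)=\max_QE_0(\rho,Q,W)/\rho$. We write $E_0(\rho,W)=\rho\,C_\alpha(W)$ and

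$$E_{\rm r}(R,W)=\max_{0\le\rho\le1}\{E_0(\rho,W)-\rho R\},\qquad E_{\rm sc}(R,W)=\sup_{-1<\rho\le0}\{E_0(\rho,W)-\rho R\}.$$

The reliability function $E(R,W)$ is at least $E_{\rm r}(R,W)$, with equality from the critical rate upward [2], [3]. Above capacity, $E_{\rm sc}$ is the exact exponent of the probability of correct decoding [4], [5].

For $0\le\delta\le1-1/n$, put

$$\boldsymbol v(\delta)=\Big(1-\delta,\frac{\delta}{n-1},\dots,\frac{\delta}{n-1}\Big)\in\Delta_n .$$

The *$n$-ary symmetric channel* $S_\delta$ has the cyclic shifts of $\boldsymbol v(\delta)$ as its rows. A *mixture* draws $\delta$ from a finite set, independently of the input, uses $S_\delta$, and reveals $\delta$ to the receiver. The uniform input is optimal for a mixture at every order. The *errors-and-erasures channel* $V_{\varepsilon,\delta}$ erases with probability $\varepsilon$ and otherwise uses $S_\delta$. It is equivalent to a mixture of $S_\delta$ and the useless channel $S_{1-1/n}$.

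In previous studies, Guillén i Fàbregas, Land, and Martinez [6] and Alsan [7] found the extremal $E_0$ functions for a uniform binary input. Sakai and Iwata [8] proved sharp bounds between two Rényi entropies and applied them to uniformly focusing channels. Their bounds on conditional Rényi entropies [9] cover general channels under the uniform input. These results do not compare the optimized quantities $C_\alpha$ and $C_\beta$, because the two optimal inputs may differ and symmetrizing a channel can lower both quantities. For arbitrary channels, Blackwell, Breiman, and Thomasian [10], Kotz [11], and Gallager [2, Problem 5.23] bounded the error exponent in terms of $C-R$ and the alphabet sizes. Those bounds are not sharp.

In this study, we work in the full class

$$\mathcal W_n=\{\text{DMCs with }\min(|\mathcal X|,|\mathcal Y|)\le n\}.$$

Section II gives the sharp form of the bounds in [2], [10], [11] for every $n$, for gaps up to a stated threshold (Theorem 1). Section III proves a weighted inequality of logarithmic Sobolev type for $n\ge32$ (Theorem 2). Section IV uses it to obtain the main result, the sharp bounds at a fixed cutoff rate for $n\ge32$ (Theorem 3). Section V shows that the main result fails for $n=3$ (Theorem 4). Hence some restriction on $n$ is necessary.

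## II. Extremal Channels at a Fixed Gap to Capacity

We use the following results of Sakai and Iwata.

**Lemma 1** ([8, Theorem 2], [9, Lemmas 2 and 5]).

1. If $0<\alpha<\beta$, $\boldsymbol p\in\Delta_n$, and $H_\beta(\boldsymbol p)=H_\beta(\boldsymbol v(\delta))$, then $H_\alpha(\boldsymbol p)\le H_\alpha(\boldsymbol v(\delta))$.
2. Let $\alpha\in[1/2,1)\cup(1,\infty)$. As a function of $H_1(\boldsymbol v(\delta))$, the norm $\|\boldsymbol v(\delta)\|_\alpha$ is strictly concave if $n=2$. If $n\ge3$, it is first strictly concave and then strictly convex.
3. Let $n\ge3$ and $1/2<\beta<1$. As a function of $\|\boldsymbol v(\delta)\|_{1/2}$, the norm $\|\boldsymbol v(\delta)\|_\beta$ is first strictly convex and then strictly concave.

The next lemma passes from an arbitrary channel to a mixture, at the price of increasing the Rényi capacity.

**Lemma 2.** Let $W\in\mathcal W_n$ and $0<\alpha<\beta<\infty$. Then $C_\beta(W)$ is attained by an input with at most $n$ mass points, and there is a mixture $V$ such that

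$$C_\beta(V)\ge C_\beta(W),\qquad C_\beta(V)-C_\alpha(V)\ge C_\beta(W)-C_\alpha(W).$$

*Proof.* For $\beta=1$, the support bound is in [2, Section 4.5]. For $\beta\ne1$, take an optimal $Q$ of smallest support, and suppose that $\sum_xc_xW(\cdot\mid x)^\beta=0$ for a nonzero vector $c$ on that support. If $\sum_xc_x\ne0$, normalizing $Q+\tau c$ improves on $Q$ for small $\tau$ of one sign. If $\sum_xc_x=0$, a suitable $\tau$ reduces the support. Both are impossible, so the support has at most $|\mathcal Y|$ points.

Let $X$ attain $C_\beta(W)$ with at most $n$ values. Since $H_\alpha(X)\ge H_\beta(X)$,

$$C_\beta(W)-C_\alpha(W)\le H_\alpha(X\mid Y)-H_\beta(X\mid Y),\qquad C_\beta(W)\le\ln n-H_\beta(X\mid Y).$$

Choose $\delta_y$ so that $\boldsymbol v(\delta_y)$ and $P_{X|Y}(\cdot\mid y)$ have the same entropy of order $\beta$. Let $V$ mix the channels $S_{\delta_y}$ with weights $P_Y(y)$. Then $C_\beta(V)=\ln n-H_\beta(X\mid Y)$, and Lemma 1(1) gives $C_\alpha(V)\le\ln n-H_\alpha(X\mid Y)$. ∎

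For $-1<\rho\le1$ and real $g$, define

$$\Gamma_n(\rho)=\max_{\varepsilon,\delta}\{\rho\,C(V_{\varepsilon,\delta})-E_0(\rho,V_{\varepsilon,\delta})\},\qquad \mathcal E_n(g)=\sup_{-1<\rho\le1}\{\rho g-\Gamma_n(\rho)\}.$$

**Theorem 1.** Let $n\ge2$. The function $\Gamma_n$ is convex and continuously differentiable. Put $g_n=\Gamma_n'(1)$.

1. For every $W\in\mathcal W_n$ and $0<g<C(W)$, we have $E(C(W)-g,W)\ge\mathcal E_n(g)$. For each $0<g\le g_n$, an errors-and-erasures channel attains equality.
2. For every $g>0$, we have $\inf_{W\in\mathcal W_n}E_{\rm sc}(C(W)+g,W)=\mathcal E_n(-g)$. The infimum may be restricted to errors-and-erasures channels.

*Proof.* Write $G(\rho,W)=\rho\,C(W)-E_0(\rho,W)\ge0$. Fix $\rho\ne0$ and let $\alpha=1/(1+\rho)$. By Lemma 2, it suffices to maximize $G$ over mixtures, for which

$$G(\rho,V)=\ln\mathbb E\|\boldsymbol v(\delta)\|_\alpha-\rho\,\mathbb EH_1(\boldsymbol v(\delta)).$$

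Consider the least concave majorant of the curve in Lemma 1(2). It consists of a strictly concave arc followed by a chord to the uniform distribution, either of which may be degenerate. Each of its points is produced by exactly one law of $\delta$, and that law describes an errors-and-erasures channel. The majorant is concave and strictly monotone, so its logarithm is strictly concave. Thus there is a unique maximizing mixture $V^\rho$, and

$$G(\rho,W)\le G(\rho,V^\rho)=\Gamma_n(\rho)\qquad(W\in\mathcal W_n).$$

Substitution in the definitions of $E_{\rm r}$ and $E_{\rm sc}$ proves both lower bounds.

For a fixed input distribution, $E_0$ is concave in $\rho$. Hence $\Gamma_n$ is convex. Both $G(\rho,V_{\varepsilon,\delta})$ and its $\rho$-derivative are jointly continuous. At each $\rho$, all maximizers have the same $\rho$-derivative, which is zero at $\rho=0$. By the envelope theorem, $\Gamma_n$ is continuously differentiable, with

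$$\Gamma_n'(0)=0,\qquad\Gamma_n'(\rho)=C(V^\rho)-E_0'(\rho,V^\rho).$$

Here $E_0'$ denotes the derivative in the first argument.

At the rate $R=E_0'(\rho,V^\rho)$, the exponent of $V^\rho$ is attained at the parameter $\rho$. It equals $\rho\Gamma_n'(\rho)-\Gamma_n(\rho)=\mathcal E_n(\Gamma_n'(\rho))$. For $0<\rho\le1$, this rate is at least the critical rate. This proves part 1, and it proves part 2 when $-g$ is a value of $\Gamma_n'$.

Otherwise, $-g<\Gamma_n'(\rho)\le0$ for all $\rho<0$. Since $E_{\rm sc}$ is $1$-Lipschitz in the rate,

$$E_{\rm sc}(C(V^\rho)+g,V^\rho)\le\rho\Gamma_n'(\rho)-\Gamma_n(\rho)+g+\Gamma_n'(\rho)\le\mathcal E_n(-g)+(1+\rho)g .$$

Letting $\rho\downarrow-1$ completes the proof. ∎

Theorem 1 is a channel counterpart of the tight bound of Reeb and Wolf [12] on relative entropy in terms of an entropy difference. Remark 2 below shows that $g_n\ge\ln n-1-o(1)$, whereas no gap below capacity exceeds $\ln n$.

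## III. A Weighted Inequality Between Power Means

Lemma 2 does not preserve either capacity, so fixing the cutoff rate requires another argument. In this section and the next, let $0\le\rho<1$ and $\beta=1/(1+\rho)$. For a probability vector $\boldsymbol p$ and a nonnegative vector $f$, define

$$J_\beta(\boldsymbol p;f)=\frac1{1-\beta}\Big[\sum_ip_if_i^2-\Big(\sum_ip_if_i^{2\beta}\Big)^{1/\beta}\Big].$$

In particular, $J_1(\boldsymbol p;f)=\sum_ip_if_i^2\ln\big(f_i^2/\sum_jp_jf_j^2\big)$.

Set $A(N)=1$ for $1\le N\le2$. For real $N>2$, put $\xi=\frac12\ln(N-1)$ and

$$A(N)=\frac{1+\rho}{\rho\,(1+\tanh\xi\,\coth\rho\xi)}=\frac{1+\rho}{2\rho}\Big(1-\frac{\sinh(1-\rho)\xi}{\sinh(1+\rho)\xi}\Big).\tag{1}$$

At $\rho=0$, this is $\xi\coth\xi$. Also put

$$L(\eta)=\frac{1+\rho}{2\rho}(1-\eta^{-\rho}),\qquad\eta>0 .$$

We begin with a dual form of the sharp two-point inequalities of Diaconis and Saloff-Coste [13] and Latała and Oleszkiewicz [14].

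**Lemma 3.** If $0<p<u<1$ and $q=1-p$, then

$$T(u):=\frac{q}{L(u/p)}+\frac{p}{L((1-u)/q)}\ge\frac1{A(1/p)} .$$

*Proof.* By continuity, assume $\rho>0$. Write $u/p=e^{2x}$ and $(1-u)/q=e^{-2x'}$. Then

$$T(u)=\frac\rho{1+\rho}(1+q\coth\rho x-p\coth\rho x').$$

Hence $T'(u)$ has the sign of $pu\sinh^2\rho x-q(1-u)\sinh^2\rho x'$. Moreover,

$$pu\sinh^2x=q(1-u)\sinh^2x'=(u-p)^2/4 .$$

Since $\sinh\rho x/\sinh x$ is strictly decreasing, $T'(u)$ has the sign of $x'-x$, which is the sign of $u-q$.

If $p<1/2$, the minimum is therefore at $u=q$. There $x=x'=\frac12\ln(q/p)$ and $q-p=\tanh x$, so $T(q)=1/A(1/p)$. If $p\ge1/2$, then $T$ is increasing. The expansion $1/L(1+\tau)=2/((1+\rho)\tau)+1+O(\tau)$ gives $T(p+)=1$. ∎

The next lemma reduces an inequality on many points to one scalar condition for each point.

**Lemma 4.** Let $\boldsymbol p$ have at least two entries, all positive, and let $A_i>1$. Put $q_i=1-p_i$, and define $B_i$ by

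$$\frac{q_i}{B_i-1}=\sum_{j\ne i}\frac{p_j}{A_j-1}.$$

Suppose that

$$\frac{q_i}{A_i}+\frac{p_i}{B_i}\le\frac1{A(1/p_i)}\qquad\text{for every }i.\tag{2}$$

Then $J_\beta(\boldsymbol p;f)\le2\sum_ip_iA_i(f_i-s)^2$ for all $f\ge0$ and all real $s$.

*Proof.* Letting $u\to1$ in Lemma 3 and using (2) gives $L(1/p_i)<A_i$. Define

$$\psi_a(\eta)=\frac{aL(\eta)}{a-L(\eta)},\qquad\psi_a(0)=-a .$$

Thus $\psi_{A_i}$ is continuous on $[0,1/p_i]$.

We may assume $f>0$. For $\eta_i=f_i^{2\beta}/\sum_jp_jf_j^{2\beta}$, we have $J_\beta(\boldsymbol p;f)=2\sum_ip_iL(\eta_i)f_i^2$. Completing the square gives

$$L(\eta_i)f_i^2-A_i(f_i-s)^2\le s^2\psi_{A_i}(\eta_i).$$

It therefore suffices to prove that

$$\Psi(\eta):=\sum_ip_i\psi_{A_i}(\eta_i)\le0\quad\text{whenever }\eta\ge0,\ \sum_ip_i\eta_i=1 .$$

We first locate a maximizer of $\Psi$. The function $(\psi_a')^{-1/2}$ is a positive multiple of $\eta^{(1+\rho)/2}(a-L(\eta))$. It follows that $\psi_a'(0+)=\infty$, and that $\psi_a''$ has the sign of

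$$\frac{1-\rho}{1+\rho}L(\eta)-(a-1).\tag{3}$$

Expression (3) is increasing in $\eta$, and it is negative on $(0,1)$ for $a\ge1$. Also, $\psi_a'(1)=(1+\rho)/2$ for every $a$.

A maximizer of $\Psi$ thus has positive coordinates. The derivatives $\psi_{A_i}'(\eta_i)$ have a common value $\nu$, and at most one index has $\psi_{A_i}''(\eta_i)>0$. If all $\eta_i=1$, then $\Psi=0$. Otherwise some $\eta_j<1$, so $\nu>(1+\rho)/2$. By (3), every index with $\eta_i\ge1$ then has $\psi_{A_i}''(\eta_i)>0$. Consequently, exactly one coordinate $\eta_i$ exceeds $1$, and all the others are below $1$.

We next merge the other coordinates. On $(0,1]$, the function $D=-\psi_1$ takes values in $[0,1)$ and is convex by (3). With $\zeta=1+1/(a-1)$, a direct calculation gives

$$-\psi_a(\eta)=D(\eta)+\frac{D(\eta)^2}{\zeta-D(\eta)} .$$

The right side is jointly convex in $(D,\zeta)$ and increasing in $D$. It is therefore jointly convex in $(\eta,\zeta)$. Put $\bar\eta=(1-p_i\eta_i)/q_i$. Jensen's inequality and the definition of $B_i$ give

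$$\Psi(\eta)\le p_i\psi_{A_i}(\eta_i)+q_i\psi_{B_i}(\bar\eta)=\frac{p_i}{1/L(\eta_i)-1/A_i}-\frac{q_i}{1/B_i-1/L(\bar\eta)} .$$

Both denominators are positive. The last expression is nonpositive exactly when

$$\frac{q_i}{A_i}+\frac{p_i}{B_i}\le\frac{q_i}{L(\eta_i)}+\frac{p_i}{L(\bar\eta)} .$$

This follows from (2) and Lemma 3. ∎

To choose the weights $A_i$, we need estimates that are uniform in $\rho$. Put

$$r=\sqrt n,\qquad m=n-1,\qquad b=\Big(\coth\xi\,\frac{dA}{d\xi}\Big)\Big|_{N=n}.$$

**Lemma 5.** The function $A$ is nondecreasing. If $n\ge32$, then

$$0<b\le1,\qquad A(n)-1\ge\Big(1-\frac{0.4}{r}\Big)b,\tag{4}$$

$$A(N)\le A(n)+\Big(1-\frac1m\Big)b\Big(\sqrt{N/n}-1\Big)\qquad(N\ge2).\tag{5}$$

*Proof.* For $\rho>0$, the quotient of hyperbolic sines in (1) is a positive multiple of

$$\prod_{k\ge1}\frac{\pi^2k^2+(1-\rho)^2\xi^2}{\pi^2k^2+(1+\rho)^2\xi^2}.$$

Each factor is strictly decreasing and log-convex in $\xi^2$. Hence $A$ is increasing and concave in $\xi^2$, and $b>0$. The same holds for the limit $\xi\coth\xi$.

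We first prove (5). As a function of $s=\sqrt N$, the quantity $\xi^2$ has derivative $2\xi s/(s^2-1)$. Its second derivative has the sign of $N/(N+1)-\xi$, which decreases with $N$. Thus $\xi^2$ is first convex and then concave in $s$, and $s=r$ lies in the concave part.

It follows that $\xi^2$ lies below its tangent at $s=r$ for all $s\ge\sqrt2$, provided it does so at $s=\sqrt2$. That condition reads

$$\tfrac12\ln(n-1)\ge\frac{2(n-\sqrt{2n})}{n-1}.$$

For $32\le n\le55$, the left side exceeds $1.71$ and the right side is below $1.65$. For $n\ge56$, the left side exceeds $2$ and the right side is below $2$. Combining this tangent bound with the concavity of $A$ in $\xi^2$, and using $\tanh\xi=(N-2)/N$, gives (5).

We next prove (4). Put $\varphi(\xi)=\xi\coth\xi-1$. Then

$$\frac{\xi\varphi'(\xi)}{\varphi(\xi)}=\frac{\sum_{k\ge2}k\,(2\xi)^{2k}/(2k)!}{\sum_{k\ge2}(k-1)(2\xi)^{2k}/(2k)!}$$

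is decreasing, because $k/(k-1)$ is decreasing. Hence $\varphi(\rho\xi)/\varphi(\xi)$ is nondecreasing. By (1),

$$h:=1-\frac1A=\frac1{1+\rho}\cdot\frac{\varphi(\xi)}{1+\varphi(\xi)}\Big(1-\frac{\varphi(\rho\xi)}{\varphi(\xi)}\Big).$$

With primes denoting derivatives in $\xi$, both $A$ and $h'/h$ are therefore at most their values for $\rho=0$. This gives

$$A-1\le\varphi,\qquad\frac{A'}{A-1}=A\,\frac{h'}h\le\frac{\varphi'}\varphi .$$

At $N=n$, we obtain

$$b\le\varphi'\coth\xi=1-\frac{\varphi}{\sinh^2\xi}<1,\qquad\frac b{A(n)-1}\le\frac1\varphi-\frac1{\sinh^2\xi}.$$

The last expression equals $(\xi\varphi'/\varphi)(\coth\xi)/\xi$, so it is decreasing. It is below $1.065$ at $n=32$ and below $1$ at $n=38$. Since $1/1.065>1-0.4/\sqrt{37}$, inequality (4) follows. ∎

Combining Lemmas 4 and 5 yields the following theorem.

**Theorem 2.** Let $n\ge32$ and $1/2<\beta\le1$. For every $\boldsymbol p\in\Delta_n$, there is $\boldsymbol p'\in\Delta_n$ with the same support such that

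$$J_\beta(\boldsymbol p;f)\le2A(n)\operatorname{Var}_{\boldsymbol p'}(f)\qquad\text{for all }f\ge0 .$$

*Proof.* Discard the zero entries of $\boldsymbol p$. The case of one remaining entry is trivial. Otherwise define

$$t_i=\frac1{\sqrt{np_i}},\qquad\bar t=\sum_ip_it_i,\qquad d=1-\bar t,\qquad A_i=A(n)+b(t_i-\bar t).$$

Then $\sum_ip_iA_i=A(n)$. Once the hypotheses of Lemma 4 are verified, the theorem follows with $p_i'=p_iA_i/A(n)$ and $s=\sum_ip_i'f_i$.

Since $\sum_ip_it_i^2\le1$, we have $d\ge0$ and $\sum_ip_i(t_i-\bar t)^2\le2d$. With $\sigma=\sqrt{p_i}$, the Cauchy–Schwarz inequality gives $\bar t\le\sigma/r+\sqrt{1-\sigma^2}$. Hence

$$t_i-\bar t\ge-1+\frac1r\Big(\frac1\sigma-\sigma+\frac{r\sigma^2}2\Big)\ge-1+\frac2r.\tag{6}$$

The last step uses $r/2>2.8$, $1/\sigma\ge3.2-2.56\sigma$, and $2.8\sigma^2-3.56\sigma+1.2>0$. By (4) and (6),

$$A_i-1\ge1.6\,b/r>0.\tag{7}$$

Fix $i$, and write $p=p_i$, $q=q_i$, $t=t_i$, and $N=1/p=nt^2$. Condition (2) requires

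$$M:=(q/A_i+p/B_i)^{-1}\ge A(N).$$

Note that $B_i\ge\min_jA_j$. If $N\le3$, then (5), (6), and $1/m\le(2-\sqrt3)/r$ give

$$A(N)\le A(3)\le A(n)+b(2/r-1)\le\min_jA_j\le M .$$

We may therefore assume $N\ge3$.

Put $\Lambda=A(n)-pA_i-qB_i$. This is $q$ times the difference between the weighted arithmetic and harmonic means of $A_j-1$ over $j\ne i$, so $\Lambda\ge0$. By (7),

$$\Lambda=\min_c\sum_{j\ne i}p_j\frac{(A_j-c)^2}{A_j-1}\le\sum_jp_j\frac{(A_j-A(n))^2}{A_j-1}\le1.25\,r\,b\,d .$$

Also, $A(n)-\Lambda\ge\min_jA_j\ge A(n)+b(1/r-\bar t)$. Thus $U:=d+\Lambda/b$ satisfies

$$0\le U\le(1+1.25r)\,d,\qquad U\le1-1/r.\tag{8}$$

Put $Z=t-1+U$, which equals $q(A_i-B_i)/b$. Since $b\le1\le A(n)-\Lambda$,

$$M=A_i-\frac{bZ}{N-1}\Big(1+\frac{bZ}{A(n)-\Lambda}\Big)\ge A_i-\frac{bZ(1+Z)}{N-1}.$$

In view of (5), it remains to prove

$$\frac{Z(1+Z)}{N-1}+\frac{1-t}m\le d.\tag{9}$$

*Case (i): $t\ge1$.* Here $Z\ge0$ and $N-1\ge t^2m$. Moreover,

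$$\frac{Z(1+Z)}{t^2}-Z=\frac{Z(U+t-t^2)}{t^2}\le\frac{U^2-(t-1)^2}{t^2}\le U^2 .$$

The left side of (9) is thus at most $(U+U^2)/m$. By (8), this is at most $2(1+1.25r)d/m\le d$.

*Case (ii): $t<1$ and $Z\le0$.* Here $1+Z\ge t\ge t^2$ and $N-1\le t^2m$. The left side of (9) is at most $(Z+1-t)/m=U/m\le d$.

*Case (iii): $t<1$ and $Z>0$.* By (8), we have $Z\le t-1/r$, and it suffices to show that

$$\frac{Z(1+Z)}{N-1}+\frac{1-t}m\le\frac{Z+1-t}{1+1.25r}.$$

The difference of the two sides is convex in $Z$, and the inequality holds at $Z=0$. At $Z=t-1/r$, the left side multiplied by $r$ is at most

$$\frac{1+(\sqrt N-1)/r}{\sqrt N+1}+\frac1{r+1}.$$

This decreases in both $N$ and $r$, and it is below $0.564$ at $N=3$, $r=\sqrt{32}$. The right side multiplied by $r$ is $(r-1)/(1+1.25r)>0.576$. This proves (9). ∎

**Remark 1.** For uniform $\boldsymbol p$ and any $n\ge3$, Lemma 4 applies with $A_i=A(n)$. At $\beta=1$, this recovers the sharp logarithmic Sobolev inequality of the complete graph [13], whose constant is

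$$c_n=\frac{n\ln(n-1)}{n-2}.$$

If one insists on $\boldsymbol p'=\boldsymbol p$, the best constant at $\beta=1$ diverges as the smallest positive entry of $\boldsymbol p$ tends to zero. Theorem 2 shows that, for $n\ge32$, reweighting the variance restores the constant of the uniform distribution.

## IV. Extremal Channels at a Fixed Cutoff Rate

For $1/2<\beta\le1$, define

$$\delta_*=\frac1{1+(n-1)^{2/\beta-1}},\qquad\mathcal V_\beta=\{V_{\varepsilon,\delta_*}:0\le\varepsilon\le1\}\cup\{S_\delta:0\le\delta\le\delta_*\}.$$

This family runs from the useless channel to the noiseless channel. Along it, both $R_0$ and $C_\beta$ increase continuously and strictly from $0$ to $\ln n$. The following lemma concerns its part without erasures.

**Lemma 6.** If $n\ge32$, then $C_\beta(S_\delta)-R_0(S_\delta)$ is nondecreasing in $\delta\in[0,\delta_*]$.

*Proof.* By continuity, assume $\rho>0$. Put $z=m(1-\delta)/\delta$ and $\theta_\alpha=m/(m+z^\alpha)$. Then

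$$\frac{d}{d\delta}H_\alpha(\boldsymbol v(\delta))=\frac\alpha{1-\alpha}\cdot\frac{\theta_\alpha-\delta}{\delta(1-\delta)} .$$

The assertion is therefore equivalent to

$$\theta_{1/2}-\theta_\beta\ge\frac{1-\rho}\rho(\theta_\beta-\delta).$$

Write $z^\beta=e^\lambda$, $w=(1-\rho)\lambda/2$, and $v=\rho\lambda$. The condition $\delta\le\delta_*$ gives $2w+v=\lambda\ge2\ln m>6$, and also $\sqrt z\ge m$. Hence

$$\theta_{1/2}-\theta_\beta\ge\tfrac12\theta_\beta(e^w-1),\qquad\theta_\beta-\delta\le\theta_\beta(1-e^{-v}).$$

It suffices to show that

$$\frac{e^w-1}w\cdot\frac v{1-e^{-v}}\ge4 .$$

The product is at least $e^{w/2}(1+v/2)$, which settles $v\ge6$. For $0\le v\le6$, it is at least $e^{(6-v)/4}(1+v/2)$. This function is log-concave, with endpoint values $e^{3/2}>4$ and $4$. ∎

We now prove the main result.

**Theorem 3.** Let $n\ge32$ and $1/2<\beta\le1$. For $W\in\mathcal W_n$, let $V$ be the member of $\mathcal V_\beta$ with $R_0(V)=R_0(W)$. Then

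$$C_\beta(W)\le C_\beta(V).$$

*Proof.* Define

$$K(W)=\frac{1-e^{-E_0(\rho,W)}}{1-\beta},\qquad k(W)=1-e^{-R_0(W)},$$

with $K=C$ when $\beta=1$. These are strictly increasing functions of $C_\beta$ and $R_0$, respectively.

*Case (i): $R_0(W)\le R_0(S_{\delta_*})$.* By Lemma 2, choose an input $Q$ with at most $n$ mass points that is optimal for the order $\beta$. Theorem 2 supplies an input $Q'$. Apply that theorem to $f=\sqrt{W(y\mid\cdot)}$ and sum over $y$. This gives

$$K(W)\le2A(n)\big(1-e^{-E_0(1,Q',W)}\big)\le2A(n)\,k(W)\tag{10}$$

for every $W\in\mathcal W_n$, whatever its cutoff rate.

Equality holds in (10) for $V_{\varepsilon,\delta_*}$. Indeed, its erasure output contributes zero to both sides. For each other output, $f$ is proportional to a permutation of $(\omega,1,\dots,1)$, where $\omega=m^{1+\rho}$. Under the uniform distribution, this vector has

$$J_\beta=\frac{(\omega-1)(\omega-m)}{n(1-\beta)},\qquad\operatorname{Var}(f)=\frac{m(\omega-1)^2}{n^2}.$$

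Their ratio is $2A(n)$ by (1). This proves the theorem in Case (i).

*Case (ii): $R_0(W)>R_0(S_{\delta_*})$.* Let $F(R)$ be the value of $C_\beta$ for the member of $\mathcal V_\beta$ with cutoff rate $R$. We first show that every mixture $V'$ satisfies

$$C_\beta(V')\le F(R_0(V')).\tag{11}$$

By Lemma 1(2) and 1(3), $K(S_\delta)$ is first strictly convex and then strictly concave as a function of $k(S_\delta)$. By (10), the line $K=2A(n)k$ lies above this curve. It touches the curve at the origin and at the interior point $\delta_*$. Hence $\delta_*$ lies in the concave part, and $\mathcal V_\beta$ traces the least concave majorant. Both $K$ and $k$ are linear under mixing, so (11) follows.

Put $R=R_0(W)$ and suppose that $C_\beta(W)>F(R)$. Take the mixture $V'$ given by Lemma 2 with $\alpha=1/2$, and put $R'=R_0(V')$. Then $F(R')\ge C_\beta(V')>F(R)$, so $R'>R$. Lemma 2, (11), and Lemma 6 now give

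$$C_\beta(W)-R\le C_\beta(V')-R'\le F(R')-R'\le F(R)-R,$$

a contradiction. ∎

For the uniform input, the corresponding bound is contained in [9, Theorem 7]. Theorem 3 shows that, for $n\ge32$, it also holds when both input distributions are optimized. Its consequences for reliability use the zero-rate formula [3]

$$E(0^+,W)=\max_Q\sum_{x,x'}Q(x)Q(x')\ln\frac1{Z_{xx'}},\qquad Z_{xx'}=\sum_y\sqrt{W(y\mid x)W(y\mid x')},\tag{12}$$

whose value may be infinite.

**Corollary 1.** Let $n\ge32$.

1. Every $W\in\mathcal W_n$ satisfies
$$C(W)\le\frac{n\ln(n-1)}{n-2}\big(1-e^{-R_0(W)}\big),$$
with equality for every $V_{\varepsilon,1/n}$. The supremum of $C/R_0$ over channels of positive capacity in $\mathcal W_n$ is $c_n$.
2. Among channels in $\mathcal W_n$ with a given capacity, the member of $\mathcal V_1$ minimizes both $R_0$ and $E(0^+)$.
3. Fix the cutoff rate $R_0$ and a rate $R\ge0$. The maximum of $E_{\rm r}(R,W)$ over such channels in $\mathcal W_n$ is attained by an errors-and-erasures channel, which may depend on $R$. If $R>R_0$, the same holds for $E(R,W)$.

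*Proof.* Part 1 is (10) at $\beta=1$. The ratio $c_n$ is approached as $\varepsilon\to1$.

The assertion on $R_0$ in part 2 follows from Theorem 3. For the zero-rate exponent, let $Q$ attain $R_0(W)>0$, and put $a=1-\sum_xQ(x)^2$. By Lemma 2, we may assume $a\le1-1/n$. Jensen's inequality, applied to the off-diagonal terms in (12), gives

$$E(0^+,W)\ge-a\ln\big(1-k(W)/a\big).$$

The right side decreases with $a$ and increases with $k(W)$. Members of $\mathcal V_1$ attain equality with $a=1-1/n$. This proves part 2.

For part 3, apply Theorem 3 at a parameter $\rho$ attaining $E_{\rm r}(R,W)$. At $\rho=1$, the functions $E_0$ agree by hypothesis. The maximum over errors-and-erasures channels exists by compactness. Finally, $E_0(\rho,W)\le\rho R_0$ for $\rho\ge1$, so every rate $R>R_0$ is above the critical rate. ∎

**Remark 2.** Let $n\ge32$. Corollary 1 gives

$$C-R_0\le C+\ln(1-C/c_n)\le c_n-1-\ln c_n .$$

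Since $c_n-1\le(1-2/n)\ln(n-1)=C(S_{1/n})$, equality is attained by the channel $V=V_{\varepsilon,1/n}$ of capacity $c_n-1$. Thus $V$ is the maximizer for $\rho=1$ in Theorem 1.

We have $e^{-R_0(V)}=1/c_n$ and $e^{-R_0(S_{1/n})}\le4/n$. Differentiating

$$e^{-E_0(\rho,V)}=\varepsilon+(1-\varepsilon)e^{-E_0(\rho,S_{1/n})}$$

therefore gives $E_0'(1,V)\le4c_n(\ln n)/n$. Consequently,

$$g_n\ge c_n-1-\frac{4c_n\ln n}n=\ln n-1-o(1).$$

## V. Ternary-Input Channels

We now show that Theorem 3 does not hold for every alphabet size. For $0<\eta<1/96$, put $\tau=\sqrt{96\eta}$ and

$$W_\eta=\begin{pmatrix}(1-\eta)\frac{1+\tau}2&(1-\eta)\frac{1-\tau}2&\eta\\[2pt](1-\eta)\frac{1-\tau}2&(1-\eta)\frac{1+\tau}2&\eta\\[2pt]\frac{1-49\eta}2&\frac{1-49\eta}2&49\eta\end{pmatrix}.$$

The first two inputs differ by a small bias in the frequent outputs. The third input is distinguished by a rare output.

**Theorem 4.** For all sufficiently small $\eta>0$, we have $C(W_\eta)>c_3R_0(W_\eta)$. Moreover, let $V$ be any ternary-input DMC with $C(V)=C(W_\eta)$ whose capacity is attained by the uniform input. Then

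$$R_0(W_\eta)\le E(0^+,W_\eta)<R_0(V)\le E(0^+,V).$$

*Proof.* Use the input $(7/16,7/16,1/8)$. The indicator of the third output carries information

$$\Big(\frac{49}8\ln49-7\ln7\Big)\eta+O(\eta^2).$$

The choice between the first two outputs adds $\frac78\cdot\frac{\tau^2}2+O(\eta^2)$. Hence

$$C(W_\eta)\ge\Big(42+\frac{21}4\ln7\Big)\eta+O(\eta^2).$$

The coefficient exceeds $52.21$, and $c_3=3\ln2<2.08$. Thus $C(W_\eta)/c_3>25.1\,\eta$ for small $\eta$.

On the other hand, $Z_{12}=1-48\eta+O(\eta^2)$ and $Z_{13}=Z_{23}=1-30\eta+O(\eta^2)$. In (12), for fixed $p=Q(3)$, the best choice is $Q(1)=Q(2)$. Therefore

$$E(0^+,W_\eta)=\eta\max_{0\le p\le1}\{24(1-p)^2+60p(1-p)\}+O(\eta^2)=25\eta+O(\eta^2).$$

Every channel satisfies $R_0\le E(0^+)$, which gives the first assertion.

Finally, apply the uniform inequality of Remark 1 to $\sqrt{V(y\mid\cdot)}$ and sum over $y$. This gives $C(V)\le c_3R_0(V)$, so $R_0(V)>25.1\,\eta$. ∎

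## VI. Conclusion

This study established sharp bounds for DMCs with optimized inputs and no symmetry assumption. Theorem 1 determined the worst error exponent at each gap $0<g\le g_n$ below capacity, and the worst strong converse exponent at every gap above capacity, for every alphabet size. For $n\ge32$, Theorem 3 determined the largest Rényi capacity of each order in $(1/2,1]$ at a fixed cutoff rate. Errors-and-erasures channels are extremal in both problems. Theorem 4 showed that they are not extremal in the second problem when $n=3$.

The threshold $32$ comes from the estimates in Section III and is not claimed to be optimal. The fixed-cutoff problem for $4\le n\le31$, the exact ternary optimum, and the worst reliability function at gaps larger than $g_n$ are not settled here.
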